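\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Var}{\mathsf{V}}
\newcommand{\Forth}{\mathcal{F}^{\mathsf{orth}}}
\newcommand{\ideal}[1]{\langle #1 \rangle}
\DeclareMathOperator{\diag}{diag}

\title{Orthogonal discrete transforms at Gaussian nodes
  without the Christoffel--Darboux formula\\[1ex]
  \large A reproducing kernel perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of Seifert's multivariate Gauss--Jacobi
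  theorem: if the orthogonal polynomials of degree $n$ of a positive
  definite functional have as many common zeros as there are monomials
  of degree less than $n$, then the associated Fourier transform can be
  made orthogonal. The proof evaluates one triple product in two ways.
  It needs no recurrence relation, Christoffel--Darboux formula, Jacobi
  matrix or cubature formula, and it assumes nothing about the reality
  or simplicity of the zeros. The two accompanying FFT factorizations
  for radical, zero-dimensional ideals are proved as well, the top-down
  one for a suitable numbering of the coarse basis. As an application
  example we treat the weight lattices of type $C_d$.

  \medskip\noindent
  \textbf{Keywords} algebraic signal processing $\cdot$ Gauss--Jacobi
  procedure $\cdot$ orthogonal polynomials $\cdot$ reproducing kernel
  $\cdot$ fast Fourier transform
\end{abstract}

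\section{Introduction}

Since the work of Cooley and Tukey~\cite{CT}, the discrete Fourier
transform has been valued for two properties: it factors into sparse
matrices, and it is unitary up to scaling. Algebraic signal processing
theory~\cite{PM1,PM2} regards it as the matrix of values of a polynomial
basis on a finite set, and asks which other matrices of this kind have
these properties.

Factorizations have been obtained from decompositions
$p=q(r)$ of polynomials~\cite{PM2,PR} and from induced
modules~\cite{SKP}. Orthogonality is provided, in one variable, by the
Gauss--Jacobi procedure of Yemini and Pearl~\cite{YP}.
Seifert~\cite{Sei} extended both factorizations and the Gauss--Jacobi
procedure to several variables, the last after a bivariate case treated
with H\"uper~\cite{SH}. His orthogonality theorem \cite[Thm.~3]{Sei} is
our main subject. It concerns a positive definite functional $\LL$
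whose orthogonal polynomials of degree $n$ have the maximal number of
common zeros.

One can identify three routes to this theorem in the literature. The
first is that of~\cite{Sei}. It passes from the matrix three-term
recurrence to Xu's Christoffel--Darboux formula~\cite{Xu93} and its
confluent form, and then quotes the simplicity of the common zeros.
Sauer and Xu~\cite[Sect.~3]{SX} give a recent account of these tools.

The second route is shorter. The recurrence is used to assemble
symmetric block Jacobi matrices and to identify the rows of the
transform as their joint eigenvectors~\cite[Thm.~2.12]{Xu17}. The third
route quotes Mysovskikh's existence theorem for Gaussian
cubature~\cite{Mys}, see \cite[Thm.~2.15]{Xu17}, and applies the cubature
to products of two basis polynomials.

None of these intermediate results is needed. Let $K_\alpha$ be the
reproducing kernel, at a common zero $\alpha$, of the polynomials of
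degree less than $n$. It reproduces polynomials of degree $n$ as well.
So if $\beta$ is another common zero and $h$ is affine with $h(\alpha)=1$
and $h(\beta)=0$, then
\[
  K_\beta(\alpha)=\LL(hK_\alpha K_\beta)=h(\beta)K_\alpha(\beta)=0 .
\]
The left-hand side is the scalar product of two rows of the transform.

The ingredients of this calculation have a history. In one variable, the
gain of one degree is the ``$\delta$ lemma'' of Degani, Schiff and
Tannor~\cite[Lemma~2]{DST}, who derive it from the eigenfunctions of a
truncated multiplication operator. Multiplying a kernel by a linear
factor is the classical device behind kernel
polynomials~\cite[Sect.~3.5]{Koo}, and reproducing kernels have long been
used in cubature by Mysovskikh~\cite{Mys}. Moving $h$ from one factor to
the other is the symmetry that also underlies the second route and
Simon's commutator proof of the Christoffel--Darboux
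formula~\cite[Sect.~3]{Sim}. What we contribute is the observation that
the gain of one degree is immediate from the definition of a common zero,
in any dimension, and that it suffices for the whole theorem.

The paper is organized as follows. Sect.~\ref{sec:fft} fixes the notation
and, so that all three theorems of~\cite{Sei} are covered, proves the two
factorizations. For the bottom-up one we only condense the known
argument. For the top-down one we construct a basis whose existence is
asserted in~\cite{Sei}. Sect.~\ref{sec:orth} contains the new proof of the
orthogonality theorem and does not use the factorizations. In
Sect.~\ref{sec:lattice} the theorem is applied to weight lattices of
type~$C_d$.

\section{Signal models on finite varieties and FFT}
\label{sec:fft}

Write $\Pi^d=\C[x_1,\dots,x_d]$. As in~\cite{Sei}, ideals are taken to be
radical and zero-dimensional, and an ideal that is not radical is
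replaced by its radical. Then $M=\Pi^d/I$ is the space of all functions
on the finite variety $V=\Var(I)\subset\C^d$. A \emph{signal model} on $V$
is this module together with a basis $b$. Its Fourier transform is
\[
  P_b=[f(\alpha)]_{\alpha\in V,\ f\in b},
\]
with rows indexed by points. We use the same notation for any list $b$ of
functions. Such a list is a basis exactly when $P_b$ is invertible. If $B$
is the basis change from $b$ to $b'$, then $P_b=P_{b'}B$.

The matrix $P_b$ refers to the basis $1$ in each one-dimensional component
of $M$. Choosing a scalar $a_\alpha\ne0$ as the basis of the component at
$\alpha$ gives $\diag(1/a_\alpha)P_b$, which is a Fourier transform of the
same model.

In the bottom-up approach, $M$ is an induced module
$\bigoplus_t t\triangleright M_t$. Here $M_t$ is the space of functions on
a finite variety $V_t$, and $t\triangleright g=t\cdot(g\circ r_t)$ for a
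polynomial $t$ and a map $r_t\colon V\to V_t$.

\begin{theorem}[Bottom-up factorization, {\cite[Thm.~1]{Sei}}]
  \label{thm:up}
  For $t\in\{t_1,\dots,t_w\}$ let $b_t$ be a list in $M_t$, such that the
  functions $t\triangleright g$ with $g\in b_t$ together form a basis $b'$
  of $M$. Put $D_t=\diag(t(\alpha))_{\alpha\in V}$ and
  $R_t=[\delta_{r_t(\alpha),\beta}]_{\alpha\in V,\,\beta\in V_t}$. Then for
  every basis $b$ of $M$,
  \[
    P_b=[\,D_{t_1}R_{t_1}\mid\dots\mid D_{t_w}R_{t_w}\,]
    \Bigl(\bigoplus_t P_{b_t}\Bigr)B,
  \]
  where $B$ is the basis change from $b$ to $b'$.
\end{theorem}

\begin{proof}
  The $(\alpha,g)$ entry of $D_tR_tP_{b_t}$ is $t(\alpha)g(r_t(\alpha))$.
  So the first two factors multiply to $P_{b'}$.
\end{proof}

In the top-down approach, $I=\ideal{q(r)}$ for tuples of polynomials $q$
and $r$. If $\Var(\ideal q)=\{\beta_1,\dots,\beta_k\}$, then $V$ is the
disjoint union of the fibres $V_i=\Var(\ideal{r-\beta_i})$. We number them
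so that their sizes satisfy $m_1\ge\dots\ge m_k$.

\begin{theorem}[Top-down factorization, {\cite[Thm.~2]{Sei}}]
  \label{thm:down}
  Choose any bases $b$ of $M$ and $e_i=(e_{i,1},\dots,e_{i,m_i})$ of
  $\Pi^d/\ideal{r-\beta_i}$. Any basis of the functions on
  $\Var(\ideal q)$ can be numbered $u_1,\dots,u_k$ so that
  \[
    P_b=Q\Bigl(\bigoplus_i P_{e_i}\Bigr)SB,
    \qquad
    S_{(i,\ell),(j,\ell')}=u_j(\beta_i)\,\delta_{\ell,\ell'}
    \quad(\ell\le m_i,\ \ell'\le m_j).
  \]
  Here $Q$ is a permutation matrix and $B$ is the basis change from $b$ to
  a basis of the form $b'=(t_\ell\,u_j(r))_{j\le k,\ \ell\le m_j}$.
\end{theorem}

\begin{proof}
  On $V_i$ let $t_\ell$ equal $e_{i,\ell}$ if $\ell\le m_i$, and zero
  otherwise. Since $u_j(r)$ has the constant value $u_j(\beta_i)$ on $V_i$,
  we get $P_{b'}=Q(\bigoplus_iP_{e_i})S$, where $Q$ restores the order of
  the points. It remains to make $S$ invertible, for then $b'$ is a basis.

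  Sorted by $\ell$ and $\ell'$, the matrix $S$ is a direct sum of leading
  principal submatrices of the invertible matrix $C=[u_j(\beta_i)]_{i,j}$.
  Some entry in the last row of $C$ has a non-zero cofactor. Move its column
  to the last place, and repeat with the leading submatrix of order $k-1$.
  With the resulting numbering all leading principal minors are non-zero.
\end{proof}

\begin{remark}
  The numbering, which~\cite{Sei} leaves unspecified, matters. Take
  $r=(x_1,\,x_1x_2^2+x_2)$ and $q=(y_1^2-y_1,\,y_2)$. The fibres over
  $\beta_1=(1,0)$ and $\beta_2=(0,0)$ have sizes $2$ and $1$. For
  $(u_1,u_2)=(1-y_1,y_1)$ the row $(1,2)$ of $S$ vanishes, so $S$ cannot be
  a factor of $P_b$. As in~\cite{Sei}, neither theorem asserts that $B$ is
  sparse.
\end{remark}

\section{Reproducing kernels and orthogonal transforms}
\label{sec:orth}

Let $\Pi_k^d$ be the space of polynomials of degree at most $k$. Let $\LL$
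be a real linear functional on real polynomials which is \emph{positive
definite}, that is, $\LL(f^2)>0$ for $f\neq0$. It need not come from a
measure. We extend it $\C$-linearly to $\Pi^d$. The orthogonal polynomials
of degree $k$ form the space
\[
  \mathcal V_k^d=\{f\in\Pi_k^d \mid \LL(fg)=0
  \text{ for all } g\in\Pi_{k-1}^d\}.
\]
The Gram--Schmidt process, applied to the monomials in order of degree,
gives a real orthonormal basis of each $\mathcal V_k^d$. Let $\PP_k$ be any
such basis, written as a column.

Fix $n\ge1$ and put $N=\dim\Pi_{n-1}^d$. Let $p_1,\dots,p_N$ be the entries
of $\PP_0,\dots,\PP_{n-1}$, and let $V\subset\C^d$ be the set of common
zeros of $\PP_n$. The set $V$ depends only on $\mathcal V_n^d$.

\begin{definition}[\cite{Sei}]
  Two signal models with the same algebra and module are
  \emph{insignificantly different} if their bases consist of orthogonal
  polynomials for the same positive definite functional.
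\end{definition}

\begin{theorem}[Gauss--Jacobi procedure, {\cite[Thm.~3]{Sei}}]
  \label{thm:main}
  Assume $|V|=N$. Then every signal model on $V$ whose basis is made up of
  bases of $\mathcal V_0^d,\dots,\mathcal V_{n-1}^d$ is insignificantly
  different from a model with an orthogonal Fourier transform, namely
  \[
    \Forth=\left[\frac{p_j(\alpha)}
      {\sqrt{p_1(\alpha)^2+\dots+p_N(\alpha)^2}}\right]
    _{\alpha\in V,\ 1\le j\le N}.
  \]
  Without the assumption on $|V|$, it is still true that $V\subset\R^d$ and
  that the rows of $\Forth$ are orthonormal. In particular $|V|\le N$.
\end{theorem}

\begin{proof}
  For $\alpha\in V$ put $K_\alpha=\sum_{j=1}^N p_j(\alpha)\,p_j\in\Pi_{n-1}^d$.
  Then
  \begin{equation}
    \label{eq:rep}
    \LL(fK_\alpha)=f(\alpha)\qquad\text{for all } f\in\Pi_n^d .
  \end{equation}
  Indeed, for $f=p_j$ this is orthonormality, for an entry $f$ of $\PP_n$
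  both sides are zero, and these polynomials span $\Pi_n^d$.

  Given $\alpha\ne\beta$ in $V$, choose $h\in\Pi_1^d$ with $h(\alpha)=1$ and
  $h(\beta)=0$. Applying \eqref{eq:rep} to $hK_\beta$ at $\alpha$, and to
  $hK_\alpha$ at $\beta$, gives
  \begin{equation}
    \label{eq:orth}
    \sum_{j} p_j(\alpha)p_j(\beta)
    =(hK_\beta)(\alpha)=\LL(hK_\alpha K_\beta)=(hK_\alpha)(\beta)=0 .
  \end{equation}
  For $\beta=\bar\alpha$, which also lies in $V$, the sum on the left is
  $\sum_j|p_j(\alpha)|^2>0$, because $p_1$ is a non-zero constant. Hence
  $\bar\alpha=\alpha$, and $\Forth$ is a real matrix with orthonormal rows.

  If $|V|=N$, this matrix is square and so orthogonal. It is the Fourier
  transform of the model with basis $p_1,\dots,p_N$, taken with
  $a_\alpha=\sqrt{K_\alpha(\alpha)}$.
\end{proof}

The theorem is now proved. The following consequences show that the
normalization of the first route and the cubature of the third can both be
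read off from~\eqref{eq:rep}.

\begin{remark}
  The matrix $\Forth$ is the one constructed in~\cite{Sei}. By
  \eqref{eq:rep}, the polynomial $(x_i-\alpha_i)K_\alpha$ is orthogonal to
  $\Pi_{n-1}^d$. Expanding it in the basis $\PP_n$ gives
  \[
    (x_i-\alpha_i)K_\alpha=\PP_{n-1}^\top(\alpha)\,A_{n-1,i}\,\PP_n,
    \qquad A_{n-1,i}=\LL(x_i\PP_{n-1}\PP_n^\top).
  \]
  Differentiation at $\alpha$ yields
  $K_\alpha(\alpha)=\PP_{n-1}^\top(\alpha)A_{n-1,i}\,\partial_i\PP_n(\alpha)$,
  which is the normalizing factor used there. As this number is positive, the
  simplicity of the common zeros follows too.
\end{remark}

\begin{corollary}[Gaussian cubature, \cite{Mys}]
  If $|V|=N$, then $\LL(F)=\sum_{\alpha\in V}F(\alpha)/K_\alpha(\alpha)$ for
  all $F\in\Pi_{2n-1}^d$.
\end{corollary}

\begin{proof}
  For $g\in\Pi_{n-1}^d$ we have
  $g=\sum_\alpha g(\alpha)K_\alpha/K_\alpha(\alpha)$, since the two sides
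  agree on $V$ by \eqref{eq:orth} and $\Forth$ is invertible. Multiply by
  $f\in\Pi_n^d$, apply $\LL$ and use \eqref{eq:rep}. This proves the claim for
  the products $F=fg$, which span $\Pi_{2n-1}^d$.
\end{proof}

\section{Orthogonal transforms for weight lattices of type $C_d$}
\label{sec:lattice}

The condition $|V|=N$ is restrictive. We check it for a family that contains
the $C_2$ example of~\cite{Sei,SH}. The nodes are those of Berens, Schmid and
Xu~\cite{BSX}, and the resulting transforms are among the symmetric
multivariate cosine transforms of Klimyk and Patera~\cite{KP}.

The Weyl group $W$ of type $C_d$ acts on the weight lattice $\mathbb Z^d$ by
signed permutations. For integers $\lambda_1\ge\dots\ge\lambda_d\ge0$, the
Chebyshev polynomial of the first kind is
\[
  T_\lambda=\frac1{|W\lambda|}\sum_{\mu\in W\lambda}
  \mathrm e^{\mathrm i\,\mu\cdot\theta}
  =\frac1{d!}\sum_{\sigma\in S_d}\prod_{j=1}^d\cos(\lambda_{\sigma(j)}\theta_j).
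\]
It is a symmetric polynomial in $s_j=\cos\theta_j$, of degree at most
$\lambda_1$ in each $s_j$. By the fundamental theorem on symmetric
polynomials, it has total degree at most $\lambda_1$ in the elementary
symmetric functions $x_1,\dots,x_d$ of $s_1,\dots,s_d$.

\begin{example}
  Let $\LL$ be the mean over $\theta\in[0,2\pi]^d$. It is positive definite,
  and the polynomials $\sqrt{|W\lambda|}\,T_\lambda$ are orthonormal. There are
  $\binom{k+d}{d}=\dim\Pi_k^d$ weights with $\lambda_1\le k$, so those with
  $\lambda_1=k$ give a basis $\PP_k$ of $\mathcal V_k^d$.

  If $\lambda_1=n$, every product in $T_\lambda$ contains a factor
  $\cos n\theta_j$. So each multiset $\{s_1,\dots,s_d\}$ drawn from the $n$
  numbers $\cos\frac{(2\ell+1)\pi}{2n}$, $0\le\ell<n$, gives a common zero of
  $\PP_n$. Different multisets give different points $x$, and there are
  $\binom{n+d-1}{d}=N$ of them. Since $|V|\le N$, we have $|V|=N$, and
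  Theorem~\ref{thm:main} yields an orthogonal transform for all $d$ and $n$.

  For $d=n=2$ the basis is $1,\ s_1+s_2,\ 2s_1s_2$, the nodes are given by
  $s_j=\pm1/\sqrt2$, and
  \[
    \Forth=\frac12
    \begin{bmatrix}
      1&\sqrt2&1\\
      \sqrt2&0&-\sqrt2\\
      1&-\sqrt2&1
    \end{bmatrix}.
  \]
\end{example}

\end{document}
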